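# The Exact Cost of Real Eigenvalues in Deep State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state-space models (SSMs) are built with either real or complex eigenvalues, and how much the real choice loses is an open question. In this paper, we determine this loss for linear SSMs of every depth and every target kernel of finite memory length. First, we assign to each target an explicit number $Q$, its oscillation bandwidth. We prove that the least per-layer norm of a real SSM of depth $L$, at any width, is $e^{\pi Q/(2L)}$ up to polynomial factors and a small slack in the error. One complex layer always has a solution of constant norm. Second, we show that the same law governs numerical precision, using a cascade in which each layer handles one band of the target. For example, a delay of $\tau$ steps at small error costs about $e^{\pi\tau/(2L)}$ per layer. Finally, we show that token-dependent selection does not change the law, and that polynomial gating leaves the cost exponential at every fixed depth.

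## 1 Introduction

State-space models have moved back and forth between two number fields. S4 uses complex eigenvalues (Gu et al., 2022), Mamba uses real ones (Gu and Dao, 2023), and Mamba-3 returns to complex ones (Lahoti et al., 2026). Gu and Dao conjectured that complex eigenvalues help on signals such as audio and are unnecessary on text.

Ran-Milo et al. (2024) posed the extent of this benefit as an open problem and made the main progress on it. They proved that a single real layer needs exponentially large width or weights to represent a delay, an oscillation or a random kernel. Their bounds come without matching upper bounds, and they cover neither depth nor selectivity.

Depth is a natural remedy. Bao et al. (2025) showed that a wide layer with large weights can be rewritten as a narrow cascade with small weights. Their argument has two ingredients. The kernel of a cascade is a sum of divided differences, and a wide sum can be evaluated by passing a running product and an accumulator from layer to layer. We use the first ingredient for lower bounds and the second for constructions, and the two match. Our contributions are as follows:

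- In Theorem 4.1, we determine the norm that a real linear SSM of any depth needs for a given target, with the exact constant in the exponent.
- In Theorem 4.2, we prove the same law for the number of bits per parameter. Corollary 4.3 gives the minimal depth under a norm budget.
- In Theorems 4.4 and 4.5, we treat errors measured on a short horizon, token-dependent selection and polynomial gating.
- In Corollary 5.1, we evaluate the law for delays, random kernels and the kernels of complex SSMs.

## 2 Related works

**Real and complex parameterizations.** The closest work is Ran-Milo et al. (2024). For a delay $\tau$ and horizon $2\tau+1$, they obtain a one-layer lower bound of order $2^\tau/\sqrt\tau$ by forward differences. Orvieto et al. (2024) relate the benefit of complex eigenvalues to the conditioning of a Vandermonde matrix. Sarrof et al. (2024) show that SSMs with nonnegative gates cannot recognize parity at finite precision.

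**Memory and depth in recurrent models.** Li et al. (2021) study the cost of slowly decaying memory. François et al. (2025) bound the error with which a given number of states can represent a delay. Lizaire et al. (2026) and Zubić et al. (2026) prove benefits of depth when the state size is limited. Our norm lower bounds hold at unlimited width.

**Sums of real exponentials.** The Mellin transform diagonalizes the Laplace transform, whose singular values decay like $e^{-\pi|\xi|/2}$ (McWhirter and Pike, 1978; Epstein and Schotland, 2008). This classical fact is the origin of our constant $\pi/2$. We use its discrete counterpart, the expansion in Meixner–Pollaczek polynomials (Koekoek et al., 2010). Our contribution is the two-sided law for deep models built on it. We also borrow the path norm of Neyshabur et al. (2015).

## 3 Problem Formulation

### 3.1 Deep Real State-Space Models

A real SSM of depth $L$ maps a scalar input $u_0=x$ to a scalar output $u_L=y$ by
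$$
h_\ell(t)=A_\ell h_\ell(t-1)+B_\ell u_{\ell-1}(t),\qquad u_\ell(t)=C_\ell h_\ell(t),\qquad \ell=1,\dots,L. \tag{1}
$$
All matrices are real, and $A_\ell$ is diagonal with entries in $(-1,1)$. Skip connections are states with eigenvalue zero. The *width* $m$ is the largest dimension of any $h_\ell$ or $u_\ell$. The *gain* is
$$c=\max_\ell\|B_\ell\|_\infty\|C_\ell\|_\infty,$$
where $\|\cdot\|_\infty$ is the largest absolute row sum. Exponential gain therefore forces exponential width or exponential entries.

The model computes a convolution $y=\kappa*x$. Put
$$F_t(a_1,\dots,a_k)=\sum_{i_1+\dots+i_k=t}a_1^{i_1}\cdots a_k^{i_k},$$
with $F_t=0$ for $t<0$. Write $[a_1,\dots,a_k]\varphi$ for the divided difference of $\varphi$. The following lemma adapts the kernel representation of Bao et al. (2025).

**Lemma 3.1.** *The kernel of (1) is a sum over at most $m^{2L}$ paths,*
$$\kappa(t)=\sum_{\omega}w_\omega F_t(a_\omega),\qquad a_\omega\in(-1,1)^L,\qquad \sum_\omega|w_\omega|\le c^L.$$
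*Moreover, $F_{n-k+1}(a_1,\dots,a_k)=[a_1,\dots,a_k]\,a^{n}$ for all $n\ge0$.*

The proof is in Appendix A.1.

### 3.2 Targets and Their Oscillation Bandwidth

A *target of memory length $T$* is a real sequence $\rho$ with
$$\sum_{t\ge0}\rho(t)^2=1,\qquad\sum_{t\ge0}(t+1)^2\rho(t)^2\le T^2.$$
The error of a model is the $\ell^2$ distance $\|\kappa-\rho\|$, which is its root mean squared error on white noise. Let $c_L(\rho,\varepsilon)$ be the infimum of the gain over real models of depth $L$, arbitrary width and error at most $\varepsilon$.

With complex parameters, one layer of gain at most $e$ reaches any positive error (Appendix A.1). Thus $c_L$ measures the cost of real eigenvalues.

Define polynomials $P_t$ and a probability measure $\mu$ on $\mathbb R$ by
$$
K_\xi(a)=\frac1{\sqrt{1-a^2}}\Big(\frac{1-a}{1+a}\Big)^{i\xi}=\sum_{t\ge0}P_t(\xi)a^t,\qquad d\mu(\xi)=\frac{d\xi}{\cosh\pi\xi}.
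$$

**Lemma 3.2.** *The map $\rho\mapsto\hat\rho=\sum_t\rho(t)P_t$ is unitary from $\ell^2$ onto $L^2(\mu)$, and*
$$\sum_t\rho(t)z^t=\int\hat\rho(\xi)K_{-\xi}(z)\,d\mu(\xi)\qquad(|z|<1). \tag{2}$$
*If $\rho$ has memory length $T$, then $\xi\hat\rho$ is the transform of*
$$(\mathcal D\rho)(t)=\frac{(t+1)\rho(t+1)-t\rho(t-1)}{2i},$$
*and $\|\mathcal D\rho\|\le T$.*

The proof is in Appendix A.1. The *oscillation bandwidth* of a target at error $\varepsilon\in(0,1]$ is
$$
Q_\varepsilon(\rho)=\min\Big\{Q\ge0:\int_{|\xi|>Q}|\hat\rho|^2d\mu\le\varepsilon^2\Big\}.
$$
Chebyshev's inequality gives $Q_\varepsilon\le\|\mathcal D\rho\|/\varepsilon\le T/\varepsilon$.

On a component of frequency $\theta$ at lag $t$, the operator $\mathcal D$ acts approximately as multiplication by $t\sin\theta$. A large bandwidth therefore requires memory that is both long and oscillatory.

## 4 Main Results

Throughout, $\rho$ has memory length $T$, the errors satisfy $0<2\delta\le\varepsilon\le1-\delta$, and $\Lambda=\log(2T/\delta)$. Logarithms are natural, and $C_0\ge2$ is a sufficiently large absolute constant. The proofs of this section are in Appendix A.3.

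### 4.1 The Norm Required at Each Depth

We first ask how large the weights of a real model must be for a given target.

**Theorem 4.1.** *For $1\le L\le 2T/\delta$,*
$$
\frac{\pi\,Q_{\varepsilon+\delta}(\rho)}{2L}-C_0\Lambda\;\le\;\log c_L(\rho,\varepsilon)\;\le\;\frac{\pi\,Q_{\varepsilon-\delta}(\rho)}{2L}+C_0\Lambda .
$$
*The lower bound holds for all $L$. The upper bound is attained with three channels between layers and $O((Q_{\varepsilon-\delta}/L+\Lambda)\Lambda)$ states per layer.*

The slack $\delta$ may be any inverse polynomial in $T$. Up to this slack, real eigenvalues have superpolynomial cost exactly when $Q_\varepsilon$ is much larger than $L\log T$.

The lower bound has a short explanation. The transform sends the real mode $a^t$ to $K_\xi(a)$, whose modulus does not depend on $\xi$. A cascade takes divided differences in $a$, which add only polynomial growth in $\xi$. However, a target with energy near $\xi=Q$ has $|\hat\rho|$ of order $e^{\pi Q/2}$ there.

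### 4.2 The Precision Required at Each Depth

Gain can be spread across layers by rescaling, which leaves any delicate cancellation intact. We therefore also use a measure that rescaling does not affect.

A model *reaches error $\varepsilon$ with $p$ bits* if its error remains at most $\varepsilon$ whenever each entry of every $A_\ell,B_\ell,C_\ell$ is multiplied by its own factor in $[1-2^{-p},1+2^{-p}]$.

**Theorem 4.2.** *Every real model of depth $L$ and width $m$ that reaches error $\varepsilon$ with $p$ bits satisfies*
$$p\log2\ge\frac{\pi\,Q_{\varepsilon+\delta}(\rho)}{2L}-2\log m-C_0\Lambda .$$
*For $L\le2T/\delta$, the model of Theorem 4.1 reaches error $\varepsilon$ with*
$$p\log2\le\frac{\pi\,Q_{\varepsilon-\delta}(\rho)}{2L}+C_0\Lambda .$$

The construction cuts $[0,Q]$ into $L$ equal bands. Band $j$ of the target factors as $E^jG_j$, where the filter $E$ shifts $\xi$ by one band and the filter $G_j$ occupies the lowest band. Layer $\ell$ computes
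$$
v_\ell=Ev_{\ell-1},\qquad y_\ell=y_{\ell-1}+2\operatorname{Re}(G_{\ell-1}v_{\ell-1}),\qquad v_0=x,\quad y_0=0. \tag{3}
$$
This is the running product and accumulator of Bao et al. (2025), with bands in place of eigenvalues. Each layer pays for one band only. Since $E$ is a contraction, rounding errors grow only polynomially along the cascade.

### 4.3 Minimal Depth under a Norm Budget

We can now invert the question and fix the gain in advance.

**Corollary 4.3.** *Let $\log c\ge2C_0\Lambda$. The least depth $L_{\min}$ of a real model with gain at most $c$ and error at most $\varepsilon$ satisfies*
$$
\frac{\pi\,Q_{\varepsilon+\delta}(\rho)}{2(\log c+C_0\Lambda)}\le L_{\min}\le\Big\lceil\frac{\pi\,Q_{\varepsilon-\delta}(\rho)}{2(\log c-C_0\Lambda)}\Big\rceil .
$$

Depth can thus replace complex eigenvalues. With a sufficiently large polynomial gain, it takes on the order of $\lceil Q/\log T\rceil$ real layers to do the work of one complex layer.

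### 4.4 Short Horizons

Ran-Milo et al. (2024) measure the error only at lags $t<T$, so that the kernel may be huge afterwards. Let $c_L^T(\rho,\varepsilon)$ be the infimal gain when the $\ell^2$ error is truncated in this way. Lower bounds on it also apply to their $\ell^1$ error.

Identifying real polynomials with their coefficient vectors, define
$$
W_\varepsilon(\rho)=\max\big\{\langle\psi,\rho\rangle-\varepsilon\|\psi\|:\ \deg\psi<T,\ |\psi|\le1\text{ on }[-1,1]\big\}.
$$

**Theorem 4.4.** *For every unit vector $\rho\in\mathbb R^T$ and every $L$,*
$$(T+L)^{-2}\,W_\varepsilon(\rho)^{1/L}\le c_L^T(\rho,\varepsilon)\le W_\varepsilon(\rho)^{1/L}.$$
*As $T\to\infty$, the following hold.*

1. *If $\rho$ is uniform on the sphere and $\varepsilon\le1/T$, then $\log W_\varepsilon=T\log(1+\sqrt2)+O(\log T)$ with probability tending to one.*
2. *If $\rho$ is the delay by $\tau$, $T=2\tau+1$ and $\varepsilon\le1/(8\sqrt T)$, then $\log W_\varepsilon\ge\sqrt2\,\tau\log(1+\sqrt2)-O(\log\tau)$.*

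The first part gives the exact base for random targets. The second raises the earlier base for delays from $2$ to more than $3.47$ in the same setting. Both apply at every depth.

### 4.5 Beyond the Linear Case

We now let the matrices depend on the current input, as in a selective layer, and allow multiplicative gating between layers:
$$
h_\ell(t)=A_\ell(x(t))h_\ell(t-1)+B_\ell(x(t))u_{\ell-1}(t),\qquad u_\ell(t)=\Pi_\ell(h_\ell(t);x(t)). \tag{4}
$$
Here $A_\ell(x)$ is real diagonal with entries of modulus at most $1-\beta$, where $\beta>0$. Each coordinate of $\Pi_\ell$ is a polynomial of degree at most $d\ge1$ in $h_\ell$.

We measure each coefficient by the supremum of its modulus over $x$. In this sense, the rows of $B_\ell$ sum to at most $1$, and the coefficients of each coordinate of $\Pi_\ell$ sum to at most $c$, where $c\ge1$.

**Theorem 4.5.** *Let $(x(t))_{t\in\mathbb Z}$ be i.i.d. with mean zero, variance one and $|x(t)|\le2$. Put $n=d+d^2+\dots+d^L$. If the stationary output of (4) satisfies $\mathbb E\,(y(0)-(\rho*x)(0))^2\le\varepsilon^2$, then, at any width,*
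$$
(1+d+\dots+d^{L-1})\log c\;\ge\;\frac\pi2Q_{\varepsilon+\delta}(\rho)-C_0\,n\log\frac{2nT}{\beta\delta}.
$$

For $d=1$ and $\beta=\delta/(4T)$, the time-invariant model of Theorem 4.1 matches this bound. Selection by the current token therefore does not improve even the constant in the exponent. For any fixed $d$ and $L$ and inverse polynomial $\beta$, the cost remains exponential in $Q$.

## 5 Examples

We evaluate the law on three families of targets indexed by a time scale $\tau$.

**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$, and let $\tau\to\infty$ with $L\log\tau=o(\tau)$. For each family below,*
$$\log c_L(\rho,\varepsilon)=\big(x_\varepsilon+o(1)\big)\frac{\pi\tau}{2L}.$$
*The same formula holds for the least value of $p\log 2$ among models of width at most $\tau^2$.*

1. ***Delay.*** *If $\rho$ is the delay by $\tau$, then $x_\varepsilon=\cos(\pi\varepsilon^2/2)$.*
2. ***Random kernel.*** *If $\rho$ is uniform on the unit sphere of $\mathbb R^\tau$, the statement holds in probability, and $x_\varepsilon$ solves*
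$$\tfrac2\pi\big(\arccos x-x\operatorname{arccosh}(1/x)\big)=\varepsilon^2 .$$
3. ***Complex SSM.*** *Let $\rho(t)\propto\operatorname{Re}\sum_{j=1}^k b_je^{(-\alpha_j/\tau+i\theta_j)t}$, with fixed $b_j\ne0$, $\alpha_j>0$ and distinct $\theta_j\in(0,\pi)$. Let $e_j\propto|b_j|^2/\alpha_j$ sum to one. Then $x_\varepsilon$ solves*
$$\sum_je_j\exp(-2\alpha_jx/\sin\theta_j)=\varepsilon^2 .$$

The proof is in Appendix A.3.

**Delays.** At small error, each step of delay costs $\pi/(2\log2)\approx2.27$ bits, which the layers share equally.

**Complex modes.** In the third family, $x_\varepsilon$ is always positive. The exponential gap therefore appears for every such choice of phases and is not confined to specially designed targets. A single complex state with $\alpha=1$ costs a gain of $(1/\varepsilon)^{(1+o(1))\pi\tau\sin\theta/(2L)}$.

**Long memory without oscillation.** Let $\rho(t)\propto(t+1)^{-b}e^{-t/\tau}$ with fixed $b\ge0$. Then $|\mathcal D\rho(t)|=O((1+t/\tau)\rho(t))$, so $Q_\varepsilon=O(1/\varepsilon)$ uniformly in $\tau$. At fixed error, one real layer with polynomial gain and $O(\log^2\tau)$ states suffices. This contrast gives a precise form, for kernels, of the intuition of Gu and Dao (2023).

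## 6 Conclusion

We determined the cost of real eigenvalues in deep linear SSMs. The product of depth and logarithmic gain is $\pi/2$ times the oscillation bandwidth of the target, up to a logarithmic term per layer and a small slack in the error. Precision obeys the same law, and a three-channel cascade attains it.

The results have the following limitations.

- The logarithmic term leaves the exact minimal depth at constant gain undetermined. For delays on a short horizon, we do not find the optimal base in closed form.
- Theorem 4.5 does not cover non-polynomial activations or transition matrices that depend on hidden layers. We do not know whether its dependence on depth is tight for $d\ge2$.
- We study representation and make no claim about training.

## A Proofs

We use three classical facts (de Boor, 2005; Rivlin, 1990).

- **(F1)** For nodes in a real interval $I$, possibly repeated, $|[a_1,\dots,a_k]\varphi|\le\max_I|\varphi^{(k-1)}|/(k-1)!$.
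- **(F2)** If $\deg\psi\le n$ and $|\psi|\le1$ on $[-1,1]$, then $|\psi'|\le n^2$ on $[-1,1]$ and $|\psi|\le(1+\sqrt2)^n$ on the unit circle.
- **(F3)** For the $n$ Chebyshev nodes of an interval of length $h$, the monic node polynomial has modulus at most $2(h/4)^n$ on the interval. The Lebesgue constant is $O(\log(n+1))$.

### A.1 Proofs on Kernels and the Transform

**Proof of Lemma 3.1.** The generating function of $\kappa$ is the product of the matrices $C_\ell(I-zA_\ell)^{-1}B_\ell$. A path chooses one state $j_\ell$ and one output channel $i_\ell$ in each layer, with $i_0=i_L=1$. It contributes
$$
\frac{w_\omega}{\prod_\ell(1-a_\ell z)}=w_\omega\sum_tF_t(a_1,\dots,a_L)z^t,\qquad w_\omega=\prod_\ell (C_\ell)_{i_\ell j_\ell}(B_\ell)_{j_\ell i_{\ell-1}},
$$
where $a_\ell=(A_\ell)_{j_\ell j_\ell}$. With entrywise absolute values, $\sum|w_\omega|=|C_L||B_L|\cdots|C_1||B_1|\le c^L$.

Induction on $k$ gives $[a_1,\dots,a_k](1-az)^{-1}=z^{k-1}/\prod_j(1-a_jz)$. Comparing coefficients of $z^n$ proves the last claim. $\square$

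**Proof of Lemma 3.2.** For real $a=\tanh(x/2)$, we have $K_\xi(a)=\cosh(x/2)e^{-i\xi x}$. Also $\int e^{i\xi s}d\mu=1/\cosh(s/2)$. For real $z=\tanh(s/2)$, it follows that
$$
\int K_\xi(a)K_{-\xi}(z)\,d\mu=\frac{\cosh(x/2)\cosh(s/2)}{\cosh((s-x)/2)}=\frac1{1-az}.
$$
Both sides are holomorphic near $(a,z)=(0,0)$, and $P_t(-\xi)=\overline{P_t(\xi)}$. Comparing coefficients shows that the $P_t$ are orthonormal.

The equation $(1-a^2)K_\xi'=(a-2i\xi)K_\xi$ gives
$$2i\xi P_t=tP_{t-1}-(t+1)P_{t+1}.$$
Thus $\deg P_t=t$. Polynomials are dense in $L^2(\mu)$ because $\mu$ has an exponential moment, so the transform is unitary. Formula (2) is Parseval's identity.

The recurrence gives $\widehat{\mathcal D\rho}=\xi\hat\rho$ for finitely supported $\rho$. The triangle inequality gives $\|\mathcal D\rho\|\le\|(t+1)\rho\|$, and the general case follows by truncation. $\square$

**The complex comparison.** This is the Fourier construction of Ran-Milo et al. (2024), with damping added. Given $0<\delta<1$, put
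$$N=\lceil2T/\delta\rceil,\qquad N'=\lceil N\log(4/\delta)\rceil,\qquad r=e^{-1/N}.$$
Expand $f(t)=r^{-t}\rho(t)\mathbf 1_{t<N}$ in characters modulo $N'$. By Cauchy–Schwarz, the coefficients have absolute sum at most $\|f\|\le e$. Hence $r^tf(t\bmod N')$ is the kernel of one complex layer with gain at most $e$. The truncation and the damped periodic copies each contribute error at most $\delta/2$.

### A.2 Two Approximation Lemmas

A *cascade kernel of order $k$* is a sequence $t\mapsto F_{t-j}(a_1,\dots,a_k)$ with $0\le j<k$ and all $a_i\in(-1,1)$.

**Lemma A.1.** *Let $\kappa$ be a finite linear combination of cascade kernels of order at most $L$, with coefficients of absolute sum $W$. If $\|\kappa-\rho\|\le\varepsilon$, then*
$$\log W\ge\tfrac\pi2Q_{\varepsilon+\delta}(\rho)-O(L\Lambda).$$

**Proof.** Put $\gamma=\delta/(2T)$, $r=1-\gamma$ and $\kappa_r(t)=r^t\kappa(t)$. Since $1-r^t\le\gamma t$,
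$$\|\kappa_r-\rho\|\le\|\kappa-\rho\|+\gamma T\le\varepsilon+\delta/2. \tag{5}$$

We have $r^tF_{t-j}(a)=r^jF_{t-j}(ra)$. By Lemma 3.1, the transform of this sequence is
$$r^j\,[ra_1,\dots,ra_k]\big(a^{k-1-j}K_\xi(a)\big).$$

Consider a disc with center in $[-r,r]$ and radius $R=\gamma/(2+2|\xi|/L)$. On this disc,
$$|a|<1,\qquad|1-a^2|\ge\gamma/4,\qquad|\arg(1\pm a)|\le\arcsin\frac R\gamma\le\frac{\pi R}{3\gamma}.$$
Therefore $|K_\xi(a)|\le2\gamma^{-1/2}e^{\pi L/3}\le3^L/R$. Cauchy's estimate and (F1) bound each divided difference by $3^LR^{-k}$. Hence
$$|\hat\kappa_r(\xi)|\le W\big(6(1+|\xi|/L)/\gamma\big)^L .$$

Let $Q=Q_{\varepsilon+\delta}(\rho)$. For $|\xi|\ge Q$, we have $(1+|\xi|/L)^L\le(1+Q)^Le^{|\xi|-Q}$. Using $1/\cosh\pi\xi\le2e^{-\pi|\xi|}$ and integrating, we obtain
$$
\Big(\int_{|\xi|>Q}|\hat\kappa_r|^2d\mu\Big)^{1/2}\le2W\big(6(1+Q)/\gamma\big)^Le^{-\pi Q/2}.
$$
The norm of $\hat\rho$ on the same set equals $\varepsilon+\delta$. By (5), the left side is therefore at least $\delta/2$. Taking logarithms and using $Q\le T/\delta$ completes the proof. $\square$

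Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$.

**Lemma A.2.** *Let $\Phi$ be holomorphic on $\Omega$, with $|\Phi(z)|\le M(1+|1-z^2|^{-1/2})$ and $M\ge1$. Let $0<\gamma,\eta\le1/2$ and $r=1-\gamma$. For some $n=O(\log(M/(\gamma\eta)))$, there are $O(n\log(1/\gamma))$ real nodes $a_j$ with $|a_j|\le1-\gamma/2$, and complex numbers $b_j$, such that*
$$\sup_{|z|\le1}\Big|\Phi(rz)-\sum_j\frac{b_j}{1-a_jz}\Big|\le\eta,\qquad\sum_j|b_j|=O(Mn^3).$$
*The nodes depend only on $M$, $\gamma$ and $\eta$.*

**Proof.** The function $\Psi(\zeta)=\Phi(1/\zeta)-\Phi(0)$ is holomorphic off $[-1,1]$ and vanishes at infinity. Near the segment it is $O(M(1+|\zeta^2-1|^{-1/2}))$.

On every ellipse with foci $\pm1$, we have $\oint|\zeta^2-1|^{-1/2}|d\zeta|=2\pi$. Apply Cauchy's formula on such ellipses as they shrink to the segment, and take a weak-* limit along a subsequence. This gives $\Psi(\zeta)=\int(\zeta-a)^{-1}d\sigma_0(a)$ for a complex measure $\sigma_0$ on $[-1,1]$ of total variation $O(M)$. After rescaling by $r$,
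$$\Phi(rz)=\Phi(0)+\int_{[-r,r]}\frac z{1-az}\,d\sigma(a)\qquad(|z|\le1),$$
where $\sigma$ also has total variation $O(M)$.

Cover $[-r,r]$ by the intervals $\pm[1-2^{-i},1-2^{-i-1}]$ with $i\ge0$ and $2^{-i}\ge\gamma$. An interval of length $h$ in this list has $h\ge\gamma/2$ and lies at distance $h$ from the unit circle.

On each interval, interpolate $a\mapsto z/(1-az)=1/(\zeta-a)$, where $\zeta=1/z$, at $n$ Chebyshev nodes. If $\chi$ is the node polynomial, (F3) bounds the error by
$$\Big|\frac{\chi(a)}{\chi(\zeta)(\zeta-a)}\Big|\le\frac{2\cdot4^{-n}}h\le\frac{4^{1-n}}\gamma .$$
For the stated $n$, integration against $\sigma$ gives total error at most $\eta$. By (F3), the resulting coefficients of the functions $z/(1-a_jz)$ have absolute sum $O(Mn)$.

Finally, every node satisfies $1/|a_j|=O(n^2)$, and
$$\frac z{1-a_jz}=\frac1{a_j}\Big(\frac1{1-a_jz}-1\Big).$$
We collect all constant terms at the additional node $0$. $\square$

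### A.3 Proofs of the Main Results

**Proof of the lower bounds in Theorems 4.1 and 4.2.** For Theorem 4.1, apply Lemma A.1 with $W\le c^L$.

For Theorem 4.2, multiply each entry of each $C_\ell$ by $1+2^{-p}\sigma$, using independent uniform signs $\sigma$. Let $\kappa_\sigma$ be the resulting kernel. A path $\omega$ is determined by the $L$ entries that it uses in $C_1,\dots,C_L$. If $\sigma_\omega$ is the product of their signs, then
$$\mathbb E\big[\sigma_\omega(\kappa_\sigma-\rho)\big]=2^{-pL}w_\omega F_{\,\cdot\,}(a_\omega).$$
The left side has norm at most $\varepsilon\le1$, and $F_0=1$. Hence $|w_\omega|\le2^{pL}$. Apply Lemma A.1 with $W\le(m^22^p)^L$. $\square$

**Proof of the upper bounds in Theorems 4.1 and 4.2.** Put $Q=Q_{\varepsilon-\delta}(\rho)\le T/\delta$, $q=Q/L$, $\gamma=\delta/(2T)$ and $r=1-\gamma$.

*Step 1: splitting into bands.* Let $\rho_+$ be the complex sequence with transform $\hat\rho\,\mathbf 1_{[0,Q]}$. Since $\rho$ is real, $\overline{\rho_+}$ has transform $\hat\rho\,\mathbf 1_{[-Q,0]}$. Thus $\|2\operatorname{Re}\rho_+-\rho\|\le\varepsilon-\delta$. As in (5), the damped sequence $2r^t\operatorname{Re}\rho_+(t)$ is within $\varepsilon-\delta/2$ of $\rho$.

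The function $s(z)=\log\frac{1+z}{1-z}$ maps $\Omega$ into $|\operatorname{Im}s|<\pi$ and the unit disc into $|\operatorname{Im}s|<\pi/2$. For $0\le j<L$, define on $\Omega$
$$
E(z)=e^{iqs(z)-\pi q/2},\qquad G_j(z)=\frac{e^{\pi jq/2}}{\sqrt{1-z^2}}\int_{jq}^{(j+1)q}e^{i(\xi-jq)s(z)}\hat\rho(\xi)\,d\mu(\xi).
$$
By (2), the generating function of $\rho_+$ is $\sum_{j<L}E^jG_j$.

Put $M(z)=\exp\big(q\,(|\operatorname{Im}s(z)|-\pi/2)_+\big)$. Cauchy–Schwarz and $1/\cosh\pi\xi\le2e^{-\pi\xi}$ give
$$|E(z)|\le M(z),\qquad|G_j(z)|\le\sqrt{2q}\,|1-z^2|^{-1/2}M(z). \tag{6}$$
Here $M(z)=1$ on the unit disc, and $M(z)\le e^{\pi q/2}$ on $\Omega$.

*Step 2: the ideal cascade.* Use (3) with the filters whose generating functions are $E(rz)$ and $G_j(rz)$. Its three real channels are $\operatorname{Re}v$, $\operatorname{Im}v$ and $y$. Its output kernel is $2r^t\operatorname{Re}\rho_+(t)$.

By (6), these filters have operator norms on $\ell^2$ at most $1$ and $\sqrt{2q/\gamma}$, respectively. Every product of consecutive ideal layers therefore has operator norm at most
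$$R=1+2L\sqrt{2q/\gamma}.$$
Let $\eta=\delta/(16LR^2)$, so that $\log(1/\eta)=O(\Lambda)$. Suppose that each layer is changed by at most $4\eta$ in operator norm. Expanding the product shows that the whole map changes by at most
$$R\big((1+4R\eta)^L-1\big)\le8LR^2\eta=\delta/2 .$$
Applying the map to an impulse, we see that its kernel still has error at most $\varepsilon$.

*Step 3: real layers.* By (6), Lemma A.2 applies to $E$ and to each $G_j$ with accuracy $\eta$ and constant $M=(1+\sqrt{2q})e^{\pi q/2}$. It gives $n=O(q+\Lambda)$ and $O(n\Lambda)$ nodes.

For each node $a_j$, use two states with eigenvalue $a_j$, driven by $\operatorname{Re}v$ and $\operatorname{Im}v$. Use one more state, with eigenvalue zero, to copy $y$. Multiplication by a complex coefficient $b_j$ is a real linear map on the corresponding two states, so it can be placed in $C_\ell$. The first layer reads only $x$, and the last outputs only $y$.

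Each resulting layer is within $3\eta$ of the ideal one, and
$$\|B_\ell\|_\infty\le1,\qquad\|C_\ell\|_\infty=O(Mn^3)\le e^{\pi q/2+O(\Lambda)}.$$
This proves Theorem 4.1.

*Step 4: rounding.* If $2^{-p}\le\gamma/4$, all perturbed eigenvalues have modulus at most $1-\gamma/4$. A term $b/(1-az)$ then changes by $O(2^{-p}|b|/\gamma^2)$ on the closed unit disc. A layer therefore changes by $O(2^{-p}Mn^3/\gamma^2)$ in operator norm. This is at most $\eta$ for some $p$ with $p\log2\le\pi q/2+O(\Lambda)$, and Step 2 applies. $\square$

**Proof of Corollary 4.3.** Solve the two inequalities of Theorem 4.1 for $L$. The proposed upper value is at most $\lceil Q_{\varepsilon-\delta}\rceil\le2T/\delta$, so it lies in the permitted range. $\square$

**Proof of Theorem 4.4.** Let $\psi$ attain $W_\varepsilon$. By Lemma 3.1, (F1) and (F2),
$$|\langle\psi,F_{\,\cdot\,}(a)\rangle|=\big|[a_1,\dots,a_L](a^{L-1}\psi)\big|\le(T+L)^{2(L-1)}.$$
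A model with truncated error at most $\varepsilon$ therefore satisfies $W_\varepsilon\le\langle\psi,\kappa\rangle\le c^L(T+L)^{2L}$.

Conversely, let $\mathcal K$ be the convex hull of the vectors $\pm(a^t)_{t<T}$ with $|a|<1$. Its support function is $\psi\mapsto\max_{[-1,1]}|\psi|$, and $0$ is an interior point. If $W_\varepsilon\overline{\mathcal K}$ missed the closed $\varepsilon$-ball around $\rho$, a separating hyperplane would contradict the definition of $W_\varepsilon$. So $W'\mathcal K$ meets this ball for every $W'>W_\varepsilon$. This gives one layer with gain at most $W'$. Append $L-1$ scalar layers with eigenvalue zero, and divide the gain equally among the layers.

For the two examples, let $\psi_n$ be the Chebyshev polynomial of degree $n$. Since $|\psi_n(i)|\ge((1+\sqrt2)^n-1)/2$, its largest coefficient has modulus at least $(1+\sqrt2)^nn^{-O(1)}$.

In the first example, (F2) and Parseval's identity give $W_\varepsilon\le(1+\sqrt2)^T$. With probability $1-O(T^{-1/2})$, we have $|\langle\psi_{T-1},\rho\rangle|\ge2\|\psi_{T-1}\|/T$. On this event, $W_\varepsilon\ge\|\psi_{T-1}\|/T$.

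In the second example, choose $n\equiv\tau\pmod2$ with $|n-\sqrt2\tau|\le1$. For $j\equiv n\pmod 2$, the coefficients of $\psi_n$ in degrees $j+2$ and $j$ have absolute ratio
$$\frac{n^2-j^2}{(j+1)(j+2)}.$$
This ratio decreases in $j$ and crosses $1$ at $j=\tau+O(1)$, where it equals $1+O(1/\tau)$. For large $\tau$, the coefficient of degree $\tau$ is therefore at least half the largest one in modulus. Testing $\pm\psi_n$ shows that $W_\varepsilon$ is at least $3/8$ of the largest modulus. $\square$

**Proof of Theorem 4.5.** Put $\kappa(s)=\mathbb E[y(0)x(-s)]$. The inputs are orthonormal, so Bessel's inequality gives $\|\kappa-\rho\|\le\varepsilon$. We show that $\kappa$ is a combination of cascade kernels.

Unroll (4); the expansion converges absolutely because $\beta>0$. Each term is indexed by a tree with at most $n$ state nodes, together with a write lag for each node. A node is read at the write lag of its parent, or at lag $0$ in the last layer. It contributes its diagonal entry of $A_\ell(x(-t))$ at every lag $t$ from its read lag up to, but excluding, its write lag.

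Give a tree the weight $w$ obtained by multiplying the suprema of its $B$-entries, polynomial coefficients and input factors. The total weight for one coordinate of $u_\ell$ is at most $S_\ell$, where $S_0=2$ and $S_\ell=cS_{\ell-1}^d$. Thus
$$\sum w\le S_L\le2^nc^{1+d+\dots+d^{L-1}}.$$

Fix a tree. List $0$ and its distinct write lags as $0=t_0<\dots<t_k$, where $k\le n$, and fix which nodes are written at each $t_i$. There are at most $(n+1)^n$ such assignments. The term is then a product of functions of single inputs:

- At lag $t_i$, the factor is a function $\varphi_i$, and $\prod_i\sup|\varphi_i|\le w$.
- At each lag strictly between $t_{i-1}$ and $t_i$, the factor is one function $\chi_i$. It is a nonempty product of diagonal entries, so $|\chi_i|\le1-\beta$.
- Beyond $t_k$, the factor is $1$.

These functions do not depend on the lengths of the gaps. Put $b_i=\mathbb E\chi_i$, which is real.

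Multiply the term by $x(-s)$ and take expectations using independence. The result vanishes if $s>t_k$. Otherwise $s=t_i$ or $t_{i-1}<s<t_i$ for some $i$, which gives at most $2n+1$ cases. The extra input does not increase our bound on the factor at lag $s$, since $\mathbb E|x|\le1$.

In each case, sum over the gap lengths. The gaps after $s$ give at most $n$ geometric series, each of modulus at most $1/\beta$. The gaps before $s$ give a sequence in $s$ with generating function
$$\prod_{j=1}^i\frac z{1-b_jz}.$$
This sequence is the cascade kernel $F_{s-i}(0,b_1,\dots,b_i)$, whose order is at most $n+1$. Hence Lemma A.1 applies with $n+1$ in place of $L$ and
$$W\le(2n+1)(n+1)^n(2/\beta)^n\,c^{1+d+\dots+d^{L-1}}.\qquad\square$$

**Proof of Corollary 5.1.** Each target has memory length $O(\tau)$. Let $\xi$ have law $|\hat\rho|^2d\mu$, which is symmetric. By Lemma 3.2, $\mathbb E\,\xi^{2n}=\|\mathcal D^n\rho\|^2$. We find the limit law of $\xi/\tau$ by the usual moment method for Jacobi matrices. Below, $\theta$ and $U$ are independent and uniform on $[0,2\pi]$ and $[0,1]$.

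*Delay.* Near lag $\tau$, the operator $\mathcal D/\tau$ differs by $O(1/\tau)$ from the convolution with symbol $\sin\theta$. Hence $\|\mathcal D^n\rho\|^2/\tau^{2n}\to\mathbb E\sin^{2n}\theta$. The limiting tail of $|\xi|/\tau$ is $\frac2\pi\arccos x$ for $0\le x\le1$.

*Random kernel.* The quantity $\|\mathcal D^n\rho\|^2/\tau^{2n}$ is a quadratic form of bounded norm on the sphere, so its variance is $O(1/\tau)$. Its mean is the average of its values on the delays $0,\dots,\tau-1$, which tends to $\mathbb E(U\sin\theta)^{2n}$. The limiting tail is
$$\frac2\pi\int_{\arcsin x}^{\pi/2}\Big(1-\frac x{\sin\theta}\Big)d\theta=\frac2\pi\big(\arccos x-x\operatorname{arccosh}(1/x)\big).$$

*Complex SSM.* Let $\lambda=e^{-\alpha_j/\tau\pm i\theta_j}$. By induction, $\mathcal D^n\lambda^t=R_n(t)\lambda^t$, where $R_n$ is a polynomial of degree $n$ with bounded coefficients. Its leading coefficient is
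$$\Big(\frac{\lambda-\lambda^{-1}}{2i}\Big)^n\to(\pm\sin\theta_j)^n.$$
Cross terms between different modes are $O(1)$, because their limiting phases differ. Each diagonal term is asymptotic to $(2n)!\,\sin^{2n}\theta_j\,(\tau/2\alpha_j)^{2n+1}$. Thus $|\xi|/\tau$ tends to the mixture, with weights $e_j$, of exponential laws with means $\sin\theta_j/(2\alpha_j)$.

All three symmetric limit laws are determined by their moments. Their tails are continuous and strictly decreasing while positive. Hence $Q_\varepsilon/\tau\to x_\varepsilon$, and $x_\varepsilon$ is continuous in $\varepsilon$. Apply Theorems 4.1 and 4.2, letting first $\tau\to\infty$ and then $\delta\to0$. $\square$
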